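# Market Selection with Lot-Sizing Costs: A Short Proof of Strong NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A supplier who chooses which markets to serve, and pays a setup cost for every production run, faces a problem that Van den Heuvel et al. showed to be strongly $\mathcal{NP}$-complete. This paper gives a shorter proof of their theorem. One inequality shows that, on suitable instances, a non-empty selection is profitable exactly when its demand periods split into consecutive pairs. One five-period demand pattern then encodes positive one-in-three satisfiability. As in the original proof, the costs are stationary, all markets pay the same unit price, and the profit threshold is zero. It follows again that, unless $\mathcal{P}=\mathcal{NP}$, no polynomial-time algorithm guarantees a fixed positive fraction of the optimal profit.

## 1 Introduction

In the lot-sizing model of Wagner and Whitin (1958), demand is given and a cheapest production plan can be found in polynomial time. The market selection problem (MSP) lets the supplier decide which markets contribute to that demand, each market being served in full or not at all. Levi et al. (2005) gave a 1.582-approximation algorithm for minimizing production cost plus lost revenue. Van den Heuvel et al. (2007, 2012) studied profit maximization and proved that its decision version is strongly $\mathcal{NP}$-complete.

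Their proof is the closest earlier work, and we know of no simpler one. All comparisons and theorem numbers below refer to the 2007 report. The proof first characterizes the profitable selections in a special class of instances. It does so by describing optimal plans for even and odd horizons and then distinguishing four kinds of selection. It next reduces 3SAT to this class. Each clause is split in two with the help of a subclause market and occupies sixteen periods. Altogether the construction uses four demand patterns and two dummy markets, and a further case analysis fixes the status of the dummies.

We keep the framework of that proof. The cost and revenue parameters, the even subsequence property, the description of demands by a sequence of markets, and the use of a market that every solution must select are all due to Van den Heuvel et al. This paper contributes (i) a derivation of their characterization from a single inequality, and (ii) a reduction with one pattern and one auxiliary market, verified by one count. The pattern is a lengthened form of the one they use for a variable. Apart from the $\mathcal{NP}$-completeness of the source problem, the proof relies on no outside result.

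Section 2 defines the problem, and Section 3 contains the complete proof. Section 4, which that proof does not need, recovers two further restrictions from the original paper and gives a version that starts from 3SAT. Section 5 concludes.

## 2 Formal problem description

An instance of the MSP has $M$ markets, $T$ periods, and the following nonnegative data:

- $d_t^m$: demand of market $m$ in period $t$;
- $R_m$: revenue earned if market $m$ is selected;
- $K_t$: setup cost, paid if there is production in period $t$;
- $p_t$: cost per unit produced in period $t$;
- $h_t$: cost per unit carried from period $t$ to period $t+1$.

For a *selection* $S$ of markets, let $C(S)$ be the least cost of meeting the demands $\sum_{m\in S}d_t^m$ on time, with no initial stock and no capacity limits. The profit of $S$ is
$$\Pi(S)=\sum_{m\in S}R_m-C(S).$$

**Market Selection Decision (MSD) problem:** Given an instance and a number $B$, does some non-empty selection $S$ have $\Pi(S)>B$?

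Once the setup periods are fixed, it is optimal to supply the whole demand of each period from its cheapest setup in or before that period. A selection and a set of setup periods therefore form a certificate that can be checked in polynomial time, so MSD belongs to $\mathcal{NP}$.

## 3 $\mathcal{NP}$-completeness and approximation results

The proof has two steps:

1. For a special class of instances, we show that a non-empty selection is profitable if and only if its demand periods can be paired.
2. We show that deciding whether such a selection exists is $\mathcal{NP}$-hard.

### 3.1 A special case of the MSP

A *unit instance* is given by a word of length $T$ whose letters are markets or the blank symbol $\circ$, and in which every market occurs. Its data are:

- $d_t^m=1$ if the $t$-th letter is $m$, and $d_t^m=0$ otherwise;
- $K_t=2$, $h_t=1$ and $p_t=0$ for all $t$;
- $R_m=r\sum_t d_t^m$, where $r=\frac32+\frac1{2T}$.

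A period is *active* for $S$ if its letter belongs to $S$. We call $S$ *paired* if its active periods can be partitioned into pairs $\{t,t+1\}$. This is the even subsequence property of Van den Heuvel et al., and the next statement is a quantitative form of their Theorem 1.

**Theorem 1** *Let $S$ be a non-empty selection in a unit instance, with $k$ active periods. If $S$ is paired, then $\Pi(S)=\frac{k}{2T}>0$. Otherwise $\Pi(S)\le\frac{k-T}{2T}\le 0$.*

**Proof** Consider a plan that supplies each active period from a single setup. A setup in period $i$ that supplies $a$ active periods costs, including holding costs, at least
$$2+\bigl(0+1+\dots+(a-1)\bigr)\;=\;\tfrac32a+\tfrac12(a-2)^2\;\ge\;\tfrac32a .$$
It costs exactly $\frac32a$ if and only if the periods it supplies are $i$ and $i+1$. Summing over the setups gives $C(S)\ge\frac32k$, with equality if and only if $S$ is paired. Since $C(S)$ is an integer, $C(S)\ge\frac32k+\frac12$ when $S$ is not paired. Subtracting from the revenue $rk=\frac32k+\frac{k}{2T}$, and using $1\le k\le T$, gives both claims. $\square$

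### 3.2 Reduction from one-in-three satisfiability

The following problem is $\mathcal{NP}$-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4, the case without negated literals).

**Positive 1-in-3 SAT:** Given three-element subsets $c_1,\dots,c_q$ of a finite set $U$, is there a set $A\subseteq U$ with $|A\cap c_j|=1$ for every $j$?

We may assume that $q\ge1$ and that every element of $U$ lies in some $c_j$.

**Theorem 2** *MSD is strongly $\mathcal{NP}$-complete, and its hardness holds already for unit instances with $B=0$.*

**Proof** Write $c_j=\{u_j,v_j,w_j\}$. Take one market for each element of $U$ and one further market $s$, and form the unit instance with $T=6q+1$ given by
$$\circ\;\;u_1\,s\,v_1\,s\,w_1\;\;\circ\;\;u_2\,s\,v_2\,s\,w_2\;\;\circ\;\cdots\;\circ\;\;u_q\,s\,v_q\,s\,w_q\;\;\circ. \tag{1}$$
We call the five periods that belong to $c_j$ a *block*. By Theorem 1, it suffices to show that a solution $A$ exists if and only if a non-empty paired selection exists.

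Suppose that $A$ is a solution, and let $S=(U\setminus A)\cup\{s\}$. The active periods of each block form one of the patterns $01111$, $11011$ and $11110$, so $S$ is paired.

Conversely, let $S$ be non-empty and paired. Every pair lies inside a block, where it consists of one period of $s$ and one period of an element of $U$. Each block therefore has equally many active periods of the two kinds. That is, for every $j$,
$$|S\cap c_j|=\begin{cases}2&\text{if } s\in S,\\ 0&\text{if } s\notin S.\end{cases}$$
The second case would make $S$ empty. Hence $s\in S$, and $A=U\setminus S$ is a solution.

The construction takes polynomial time. Multiplying all costs and revenues by $2T$ preserves the sign of every profit and turns all data into integers of value $\mathcal{O}(T^2)$. The hardness is therefore strong. Membership in $\mathcal{NP}$ was shown in Section 2. $\square$

Table 1 illustrates the reduction.

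| Period | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Letter | $\circ$ | $\alpha$ | $s$ | $\beta$ | $s$ | $\gamma$ | $\circ$ | $\beta$ | $s$ | $\gamma$ | $s$ | $\delta$ | $\circ$ |
| Selected demand | | 1 | 1 | 1 | 1 | | | 1 | 1 | | 1 | 1 | |
| Production | | 2 | | 2 | | | | 2 | | | 2 | | |

Table 1: The instance for $c_1=\{\alpha,\beta,\gamma\}$ and $c_2=\{\beta,\gamma,\delta\}$. The solution $A=\{\gamma\}$ gives $S=\{\alpha,\beta,\delta,s\}$, with profit $4/13$.

### 3.3 Approximation results

Because the threshold in Theorem 2 is zero, Theorem 3 of Van den Heuvel et al. follows by their argument. Let $\Pi^*\ge0$ be the optimal profit, where the empty selection is allowed.

**Theorem 3** *Let $0<\varepsilon<1$. Unless $\mathcal{P}=\mathcal{NP}$, no polynomial-time algorithm always returns a selection with profit at least $(1-\varepsilon)\Pi^*$, even on unit instances.*

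**Proof** On instance (1), the output of such an algorithm has positive profit if and only if $\Pi^*>0$. By Theorem 1, we can test this by checking whether the output is non-empty and paired. The algorithm would thus decide Positive 1-in-3 SAT. $\square$

## 4 Variants of the reduction

### 4.1 Restricted demand matrices

The instances of Van den Heuvel et al. have an odd horizon and no blanks. They also sketch an extension to strictly positive demands. Both restrictions can be obtained from (1), using their ideas of a market that is never selected and of a small perturbation.

**Theorem 4** *MSD with $B=0$ remains strongly $\mathcal{NP}$-complete on each of the following classes:*

*(a) unit instances with $T$ odd and no blanks;*

*(b) instances with stationary costs, a common unit price, and $d_t^m>0$ for all $m$ and $t$.*

**Proof** (a) Replace every blank in (1) by a new market $n$, and put $n\,s\,s\,n$ in front. Now $T=6q+5$, and every odd period carries $n$ or $s$.

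Suppose that a paired selection contains $n$. Period 1 is then paired with period 2, so $s$ is selected too, and all $(T+1)/2$ odd periods are active. Each needs its own even partner, but there are only $(T-1)/2$ even periods. Hence no paired selection contains $n$, and the periods of $n$ act as blanks. Periods 2 and 3 either form a pair or are both inactive. The paired selections are thus the same as for (1).

(b) Put $s\,s$ in front of (1), which leaves the paired selections unchanged, and let $\Pi$ denote profit in this unit instance. Replace every zero demand by $\eta=1/(4MT^3)$, keep the unit price $r\le2$, and let $\Pi'$ denote the new profit. The added demand totals at most $MT\eta=1/(4T^2)$. Let $S$ be a non-empty selection.

- *$S$ is not paired.* The word contains a blank, so $k\le T-1$ and Theorem 1 gives $\Pi(S)\le-1/(2T)$. The added demand cannot lower the cost, and it raises the revenue by at most $1/(2T^2)$. Hence $\Pi'(S)\le0$.
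- *$S$ is paired.* Then $s\in S$ and $\Pi(S)\ge1/T$, and the plan has a setup in period 1. Producing all added demand there costs at most $T$ per unit. Hence $\Pi'(S)\ge 1/T-1/(4T)>0$.

Measuring demand in units of $\eta$ and multiplying all money amounts by $2T/\eta$ makes the data polynomially bounded integers. $\square$

### 4.2 Reduction from 3SAT

The brevity of Section 3.2 does not depend on the choice of source problem, since the same count applies to ordinary 3SAT. Take a market for each literal, a market $s$, and two markets $e_j,f_j$ for each clause. Form a unit instance from the following blocks, separated by blanks:
$$u\;s\;\bar u\quad\text{for each variable }u,\qquad\qquad l_1\;e_j\;l_2\;f_j\;l_3\quad\text{for each clause }c_j=l_1\vee l_2\vee l_3 .$$

Let $S$ be non-empty and paired. If $S$ contains $e_j$ or $f_j$, it contains a literal, and if it contains a literal, it contains $s$. So $s\in S$, and $S$ contains exactly one of $u$ and $\bar u$ for each variable. Every pair in a clause block uses $e_j$ or $f_j$, so at most two literals of the clause are selected. Declaring the selected literals false therefore satisfies every clause.

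Conversely, given a satisfying assignment, select $s$ and the false literals. Each variable block then contains exactly one pair. Each clause block has at most two false literals. Pair $l_1$, if false, with $e_j$, and $l_3$, if false, with $f_j$. If $l_2$ is false, pair it with one of $e_j,f_j$ that is still unused. Selecting exactly those $e_j$ and $f_j$ that were used gives a non-empty paired selection.

## 5 Summary and concluding remarks

We have reproved the strong $\mathcal{NP}$-completeness of market selection, together with the restrictions and the inapproximability consequence obtained by Van den Heuvel et al. The argument rests on two facts. With setup cost 2 and holding cost 1, unit demands can be supplied at an average cost of $\frac32$ only in consecutive pairs. In a pattern that alternates between two kinds of period, such a pairing must use equally many periods of each kind.
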